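# The most estimable scale of an elliptical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting an elliptical scatter matrix into a scale and a shape requires a homogeneous scale functional. First-order asymptotics single out the determinant. We ask which functional has the smallest minimax risk at a fixed sample size, when location and shape are unknown. The radial density is assumed known, continuous and positive, with a mild tail bound. We show that every scale functional is at least as hard to estimate as some weighted geometric mean of the Cholesky pivots, simultaneously for all sample sizes, radial densities and convex losses. This solves the problem for squared logarithmic error, and determines the growth of every orthogonally invariant solution. At the multinormal, the determinant is a solution for no sample size. Under smoothness and moment conditions on the score, it also fails for large samples at every nonincreasing radial density, and we compute the gap. When the criterion is protection against severe underestimation, the best weights do not depend on the radial density, and the determinant is never optimal.

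*Key words and phrases:* Elliptic densities; Scale functional; Shape matrix; Minimax risk; Hunt–Stein theorem; Adaptivity

## 1 Introduction.

Let $\mathcal S_k$, $k\ge2$, be the set of positive definite $k\times k$ matrices. A *scale functional* is a Borel map $S:\mathcal S_k\to(0,\infty)$ with $S(c\Sigma)=cS(\Sigma)$ for $c>0$ and $S(I_k)=1$. It splits a scatter matrix $\Sigma$ into a squared scale $S(\Sigma)$ and a shape $\Sigma/S(\Sigma)$. The usual choices are $\Sigma_{11}$, $(\operatorname{tr}\Sigma)/k$ and $S_{\det}(\Sigma):=|\Sigma|^{1/k}$.

Paindaveine (2008) proved that, among smooth scale functionals, only $S_{\det}$ makes the Fisher information for scale and shape block-diagonal in elliptical families. Hallin and Paindaveine (2006) quantified the efficiency lost under other choices, Frahm (2009) obtained a counterpart for robust estimators, and Fortunati et al. (2025) gave a geometric derivation. All of these are first-order results in fixed dimension.

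Block-diagonality can be read as an optimality property. If the shape is known, all scale functionals pose the same estimation problem, since their logarithms differ by known constants. If it is unknown, the information bound for $\log S(\Sigma)$ increases somewhere, unless $S=S_{\det}$. Asymptotically, the determinant is thus the scale that is easiest to estimate. *Which scale is easiest to estimate from $n$ observations?* The unknown in this minimax problem is the estimand itself.

For a known radial density satisfying Assumption (A1) below, we show that

- (a) the problem reduces to a $(k-1)$-parameter family of *triangular scales*, whatever the convex loss;
- (b) under squared logarithmic error, it has an explicit solution for all $n\ge2$ and $k$, whose exponents are shared by every orthogonally invariant solution;
- (c) the determinant is not optimal for this loss at the multinormal, nor, for large $n$, at any nonincreasing radial density satisfying the regularity condition (A2);
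- (d) for protection against underestimation, one explicit choice is optimal at all these radial densities, and it is never the determinant.

Earlier finite-sample work fixes the estimand. Cai et al. (2015) bound the minimax risk for the Gaussian log-determinant, and Tamano (2026) shows that products of nested minors are the only polynomial estimands with a pivotal plug-in ratio. We know of no previous optimization over $S$. Several of our tools are classical. The use of the triangular group goes back to James and Stein (1961), averaging over amenable groups is the Hunt–Stein method (Kiefer 1957; Bondar and Milnes 1981), and averaging a triangular procedure over rotations is due to Takemura (1984). Takemura and Sheena (2005) showed that the triangular structure reappears when eigenvalues are widely dispersed. The step that yields (a) is to average the estimand together with its estimator.

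Section 2 gives the assumptions and the reduction. Section 3 states and discusses the optimality results, and Section 4 contains the proofs.

## 2 Assumptions, notation, and reduction to triangular scales.

We observe $X_i=\theta+\Sigma^{1/2}Z_i$, $i=1,\dots,n$, where $n\ge2$ and the $Z_i$ are i.i.d. with density $z\mapsto f(\|z\|)$. Write $X$ and $Z$ for the corresponding $k\times n$ matrices, and put $m:=n-1$ and $r:=\min(m,k)$. The following assumption is in force throughout.

ASSUMPTION (A1). *The function $f$ is continuous and positive on $[0,\infty)$, and $f(\rho)=O(\rho^{-k-\nu})$ as $\rho\to\infty$, for some $\nu>0$.*

This covers the Gaussian, Student and power-exponential densities. Two of our results need more.

ASSUMPTION (A2). *The function $q(z):=-\log f(\|z\|)$ is of class $C^4$, and $\Phi(Z_1)$ has finite moments of all orders, where*
$$\Phi(z):=\sup_{\|x\|\le2+2\|z\|}\ \sum_{p=1}^4(1+\|x\|)^p\|\nabla^pq(x)\|.$$

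Assumption (A2) holds at the multinormal and at all Student densities, for which $\Phi$ is bounded.

A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that tends to infinity at $\pm\infty$. The minimax risk of $S$ is
$$R_{n,f,\ell}(S):=\inf_T\sup_{\theta,\Sigma}\,\mathrm E\,\ell\big(T(X)-\log S(\Sigma)\big).$$
Let $\delta_j(\Sigma)$ be the $j$th Cholesky pivot, that is, the ratio of the leading principal minors of orders $j$ and $j-1$. A *weight vector* is any $w\in\mathbb R^k$ with $\sum_jw_j=1$. It defines the *triangular scale* $S_w$ and its orthogonal average $\bar S_w$:
$$S_w(\Sigma):=\prod_{j=1}^k\delta_j(\Sigma)^{w_j},\qquad \log\bar S_w(\Sigma):=\int_{O(k)}\log S_w(O\Sigma O')\,dO,$$
where $dO$ is the Haar probability. The weights $(1,0,\dots,0)$ give $S_w=\Sigma_{11}$, and equal weights give $S_{\det}$.

We say that $w$ *dominates* $S$ if $R_{n,f,\ell}(S_w)\le R_{n,f,\ell}(S)$ for every triple $(n,f,\ell)$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\Sigma$. An orthogonally invariant $S$ *has exponents* $w$ if
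$$\log S(\Sigma)=\sum_{j=1}^kw_j\log\lambda_j+o\big(\log(\lambda_1/\lambda_k)\big)\quad\text{as }\lambda_1/\lambda_k\to\infty.\tag{1}$$

**Theorem 2.1** *(i) Every scale functional is dominated by some weight vector. (ii) If an orthogonally invariant scale functional is dominated by exactly one weight vector $w$, then it has exponents $w$. (iii) $R_{n,f,\ell}(\bar S_w)\le R_{n,f,\ell}(S_w)$ for all $w,n,f,\ell$.*

No smoothness or monotonicity of $S$ is required, and the weights in (i) depend on $S$ alone.

It remains to compute the risk of a triangular scale. Let $H$ be an $n\times m$ matrix with orthonormal columns, all orthogonal to $(1,\dots,1)'$. For almost every data matrix $\mathbf x$, the first $r$ rows of $\mathbf xH$ factor uniquely as $\Lambda Q$. Here $\Lambda$ is $r\times r$ lower triangular with positive diagonal, and $Q$ has orthonormal rows. Put $Y:=(\log\Lambda_{jj}^2)_{j\le r}$. Unless an argument is shown, $Y$ and $Q$ are evaluated at $Z$. Vectors of $\mathbb R^r$ are completed by zeros when necessary.

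**Proposition 2.1** *If $w_j\neq0$ for some $j>r$, then $R_{n,f,\ell}(S_w)=\infty$. Otherwise $R_{n,f,\ell}(S_w)=\inf_c\mathrm E\,\ell(w'Y+c(Q))$, the infimum being over Borel functions $c$.*

## 3 The most estimable scale.

Write $R_{n,f}$ for the risk under $\ell(x)=x^2$. Let $C:=\mathrm E[\operatorname{Cov}(Y\mid Q)]$, and let $\mathbf 1$ be a vector of ones and $\psi'$ the trigamma function.

**Theorem 3.1** *Let (A1) hold. Then $C$ is positive definite and, over all scale functionals,*
$$\min_SR_{n,f}(S)=R^*_{n,f}:=\frac1{\mathbf 1'C^{-1}\mathbf 1}.$$
*The minimum is attained by $S_{w^*}$ and $\bar S_{w^*}$, where $w^*:=R^*_{n,f}\,C^{-1}\mathbf 1$. No other triangular scale attains it, and every orthogonally invariant minimizer has exponents $w^*$. At the multinormal,*
$$\frac1{R^*_{n,f}}=\sum_{j=1}^r\frac1{\psi'\big(\frac{n-j}2\big)},\qquad w_j^*=\frac{R^*_{n,f}}{\psi'\big(\frac{n-j}2\big)}\quad(j\le r),\tag{2}$$
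*and $R_{n,f}(S_{\det})>R_{n,f}^*$ for every $n\ge2$.*

The defining relation $Cw^*\propto\mathbf 1$ is a finite-sample form of block-diagonality. It says that the error of the best equivariant estimator of $\log S_{w^*}$ is uncorrelated with those for the shape coordinates $\log(\delta_i/\delta_j)$, $i,j\le r$.

Consider the multinormal case. For $n=2$, the optimal triangular scale is $\Sigma_{11}$, and it tends to $S_{\det}$ as $n\to\infty$. Two of the usual normalizations are thus the endpoints of one sequence. The trace has exponents $(1,0,\dots,0)$, so it is not optimal for any $n\ge3$. For three points in the plane, $w^*=(3/4,1/4)$ and
$$\bar S_{w^*}(\Sigma)=|\Sigma|^{1/4}\,\frac{\sqrt{\lambda_1}+\sqrt{\lambda_2}}2 .$$
This scale has risk $\pi^2/8$, against $\pi^2/6$ for the determinant.

Formula (2) also gives the unavoidable cost of an unknown shape in high dimension. With known shape, the Gaussian minimax risk is $\psi'(km/2)$; define efficiency as this value divided by $R_{n,f}(S)$. Let $n\to\infty$ with $k/n\to c$. Since $x-\frac12<1/\psi'(x)<x$, the best efficiency tends to
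$$1-c/2\quad(c\le1),\qquad 1/(2c)\quad(c\ge1).$$
The efficiency of the determinant tends to $-c/\log(1-c)$ for $0<c<1$, and to zero for $c\ge1$. Hence no choice of scale is asymptotically adaptive when $c>0$. On the other hand, $R^*_{n,f}$ does not depend on $k$ once $k\ge m$, and then $R^*_{n,f}\sim4/n^2$.

The failure of the determinant is not a Gaussian accident. Under (A2), let $K:=-\rho f'(\rho)/f(\rho)$, evaluated at $\rho=\|Z_1\|$. Then $\mathrm EK=k$, and $\mathcal J:=\mathrm EK^2>k^2$ is the radial Fisher information for scale. Put
$$\kappa:=\frac{k(k+2)}{\mathcal J},\qquad\Theta:=\frac{\mathrm E[(K-k)^2(K+k)]}{\mathcal J(\mathcal J-k^2)}.$$

**Theorem 3.2** *Let (A1) and (A2) hold, and fix $k$. As $n\to\infty$, $nR^*_{n,f}\to4/(\mathcal J-k^2)$,*
$$w_j^*=\frac1k+\frac{\Theta\,(k+1-2j)}{4n}+o(n^{-1}),$$
*and*
$$R_{n,f}(S_{\det})-R^*_{n,f}=\frac{\kappa\,\Theta^2\,k(k^2-1)}{24\,n^3}+o(n^{-3}).$$
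*If $f$ is nonincreasing, then $\Theta>0$, so that $S_{\det}$ is not optimal for any sufficiently large $n$.*

One has $\Theta=2/k$ at the multinormal, in agreement with (2). At the Student density with $\nu$ degrees of freedom, $\Theta=2(k+\nu+2)/\{k(k+\nu+4)\}$. In fixed dimension the gap is therefore small, and first-order theory cannot detect it.

Because domination holds for all sample sizes at once, it also yields a trade-off: a scale that can be estimated from at most $k$ observations stays away from adaptivity in large samples.

**Corollary 3.1** *Suppose that $R_{p+1,f_0,\ell_0}(S)<\infty$ for some $1\le p<k$, $f_0$ and $\ell_0$. Then, for all $n>k$ and all $f$ satisfying (A1) and (A2),*
$$nR_{n,f}(S)\ge\frac4{\mathcal J-k^2}+2\kappa\Big(\frac1p-\frac1k\Big).$$

The weights $w^*$ depend on $f$. Our last criterion has a solution that does not. Consider the LINEX losses $\ell_t(x):=e^{-tx}+tx-1$, $t>0$ (Zellner 1986), and define
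$$\gamma_{n,f}(S):=\sup\{t>0:R_{n,f,\ell_t}(S)<\infty\},\qquad\sup\emptyset:=0.$$
For $t<\gamma_{n,f}(S)$, some estimator $\hat S$ satisfies $\mathrm P[\hat S\le\varepsilon S(\Sigma)]=O(\varepsilon^t)$ uniformly in $(\theta,\Sigma)$, while keeping a bounded mean logarithmic error. So $\gamma_{n,f}$ measures the available protection against severe underestimation.

**Theorem 3.3** *Let (A1) hold. Then, for all $n\ge2$,*
$$\max_S\gamma_{n,f}(S)=\gamma^*:=\frac12\sum_{j=1}^r(n-j).$$
*The maximum is attained by $S_{w^\circ}$ and $\bar S_{w^\circ}$, where $w_j^\circ:=(n-j)_+/(2\gamma^*)$. No other triangular scale attains it, and every orthogonally invariant maximizer has exponents $w^\circ$. Moreover, $\gamma_{n,f}(S_{\det})=k(n-k)_+/2<\gamma^*$.*

Each pivot is thus weighted by its degrees of freedom, whatever $f$. The gain can be large: for $n=k+1$, the exponent rises from $k/2$ to $k(k+1)/4$.

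These results concern scale, with shape as a nuisance; we do not treat the converse finite-sample problem. We also leave open whether the last statement of Theorem 3.2 holds for every $n$.

## 4 Proofs.

Let $G$ be the group of maps $g=(b,L):z\mapsto b+Lz$, with $L$ lower triangular with positive diagonal. It acts on data matrices columnwise. Each $(\theta,\Sigma)$ equals $(b,LL')$ for a unique $g$, and $X$ then has the law of $gZ$. Put
$$u(g):=\log S(LL'),\qquad y(g):=(\log L_{jj}^2)_{j\le k}.$$
The map $y$ is a homomorphism, and $u=w'y$ when $S=S_w$.

For a measure $\mu$ on $G$, let $\mu g$ be its image under $h\mapsto hg$. A *Reiter sequence* is a sequence of compactly supported probabilities with $\|\mu_Ng-\mu_N\|\to0$ in total variation norm for every $g$. Such sequences exist because $G$ is solvable, hence amenable (Bondar and Milnes 1981).

Call $S$ *estimable* if $R_{n,f,\ell}(S)<\infty$ for some triple. Since $|x|$ is at most a multiple of $1+\ell(x)$, any $T$ with finite maximal risk satisfies, for some $B>0$,
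$$\sup_{h\in G}\mathrm E|T(hZ)-u(h)|\le B.\tag{3}$$

**Lemma 4.1** *If $S$ is estimable, then $\sup_{h\in G,\,g\in E}|u(hg)-u(h)|<\infty$ for every compact $E\subset G$.*

PROOF. By Scheffé's lemma, the identity has a symmetric open neighbourhood $V$ such that, for $g\in V$, the laws of $Z$ and $gZ$ differ by at most $1/4$ on every set. Take $T$ as in (3). By Markov's inequality, the set $\{\mathbf x:|T(h\mathbf x)-u(h)|\le4B\}$ has probability at least $3/4$ under $Z$. The set $\{\mathbf x:|T(h\mathbf x)-u(hg)|\le4B\}$ has probability at least $3/4$ under $gZ$, hence at least $1/2$ under $Z$. The two sets meet, so $|u(hg)-u(h)|\le8B$. As $G$ is connected, $E$ lies in some power of $V$. □

**Lemma 4.2** *Let $S$ be estimable, let $(\mu_N)$ be a Reiter sequence, and put $u_N(g):=\int[u(hg)-u(h)]\,\mu_N(dh)$.*

*(i) A subsequence of $(u_N)$ converges pointwise to $w'y$, for some weight vector $w$.*

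*(ii) For any such $w$, any $(n,f,\ell)$ and any estimator $T$ of $\log S$ with maximal risk $R<\infty$, there is an estimator $T_0$ with $\mathrm E\,\ell(T_0(Z))\le R$ such that $T_0(g\mathbf x)=T_0(\mathbf x)+w'y(g)$ for all $g$ and all $\mathbf x$ in a $G$-invariant set of full measure. In particular, $w$ dominates $S$.*

PROOF. (i) By Lemma 4.1, the $u_N$ are uniformly bounded on compact sets, and
$$u_N(g_1g_2)-u_N(g_1)-u_N(g_2)=\int[u(hg_2)-u(h)]\,(\mu_Ng_1-\mu_N)(dh)\to0.$$
Every cluster point for pointwise convergence is therefore a locally bounded homomorphism $G\to\mathbb R$. It vanishes on commutators, which generate the kernel of $y$, so it equals $w'y$ for some $w\in\mathbb R^k$. Homogeneity of $S$ gives $\sum_jw_j=1$.

Choose a subsequence along which $u_N$ converges at $k$ elements whose images under $y$ form a basis. This subsequence has a single cluster point, so it converges by Tychonoff's theorem.

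(ii) Along the subsequence, define for almost all $\mathbf x$
$$T_N(\mathbf x):=\int[T(h\mathbf x)-u(h)]\,\mu_N(dh).$$
Then $\mathrm E|T_N(Z)|\le B$ by (3), and $\mathrm E\,\ell(T_N(Z))\le R$ by Jensen's inequality. Also,
$$T_N(gZ)-T_N(Z)-u_N(g)=\int[T(hZ)-u(h)]\,(\mu_Ng-\mu_N)(dh),$$
whose $L^1$ norm is at most $B\|\mu_Ng-\mu_N\|\to0$.

By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Let $\bar T$ be such a limit for $(T_N)$. As $f>0$, the convergence holds Lebesgue-almost everywhere. Convexity and Fatou's lemma give $\mathrm E\,\ell(\bar T(Z))\le R$. For each $g$, the last display gives $\bar T(g\mathbf x)=\bar T(\mathbf x)+w'y(g)$ almost everywhere.

Let $\mathcal X_0$ be the set of $\mathbf x$ for which $g\mapsto\bar T(g\mathbf x)-w'y(g)$ is Haar-almost everywhere constant, and let $T_0(\mathbf x)$ be that constant. By Fubini's theorem, $\mathcal X_0$ has full measure and $T_0=\bar T$ almost everywhere. Right translations preserve Haar null sets, so $\mathcal X_0$ is invariant and $T_0$ is equivariant on it. The risk of $T_0$ for $\log S_w$ is thus constant and at most $R$. □

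PROOF OF THEOREM 2.1. (i) If $S$ is not estimable, every $w$ dominates it. Otherwise Lemma 4.2 applies.

(iii) Given an estimator $T$ of $\log S_w$ with finite maximal risk, apply Jensen's inequality to $\int T(OX)\,dO$. It suffices to note that $OX$ is a sample with parameters $(O\theta,O\Sigma O')$.

(ii) Here $S$ is estimable, since not every weight vector dominates it. For $x\in\mathbb R^k$, let $g_x:=(0,\operatorname{diag}(e^{x_j/2}))$ and $F(x):=u(g_x)$. Then $F$ is symmetric, and $\log S(\Sigma)=F(\log\lambda_1,\dots,\log\lambda_k)$. By Lemma 4.1, for some $M$,
$$|F(x)-F(z)|\le M(1+\|x-z\|).\tag{4}$$
Hence every sequence $s\to\infty$ has a subsequence along which $F_s(x):=F(sx)/s$ converges locally uniformly to a Lipschitz function $F_\infty$ with $F_\infty(0)=0$.

We show that every such limit equals $w'x$ on $\mathcal C:=\{x_1\ge\dots\ge x_k\}$. This gives $F(x)-w'x=o(\|x\|)$ on $\mathcal C$, which is (1), because homogeneity allows us to take $x_k=0$.

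Fix a smooth probability density $\phi$ with compact support in the interior of $\mathcal C$, and put $v:=-\int F_\infty\nabla\phi$. For $g=(b,L)$, the linear part of $g_{sx}g$ is $A\operatorname{diag}(e^{(sx_j+y_j(g))/2})$, where $A$ is lower triangular with
$$A_{ij}=e^{s(x_i-x_j)/2}L_{ij}/L_{jj}\qquad(i\ge j).$$
As $s\to\infty$, $A\to I_k$, uniformly for $x\in\operatorname{supp}\phi$ and $g$ in a compact set. Congruence by $A$ multiplies each ordered eigenvalue by a factor between $\|A^{-1}\|^{-2}$ and $\|A\|^2$. So, by (4), for such $x$ and $g$ and large $s$,
$$|u(g_{sx}g)-F(sx+y(g))|\le2M.\tag{5}$$
Next, along the subsequence and uniformly for bounded $z_0$ and $z$,
$$\int[F(sx+z_0+z)-F(sx+z_0)]\phi(x)\,dx=\int F_s(x)\,s\Big[\phi\Big(x-\frac{z_0+z}s\Big)-\phi\Big(x-\frac{z_0}s\Big)\Big]dx\to v'z.\tag{6}$$

Take a Reiter sequence $(\mu_N)$. Choose $s_N$ in the subsequence so large that, for all $h\in\operatorname{supp}\mu_N$ and $\|z\|\le N$, inequality (5) holds at $g=hg_z$ and the error in (6) at $z_0=y(h)$ is at most one. Let $\tilde\mu_N$ be the law of $g_{s_Nx}h$, with $x\sim\phi$ and $h\sim\mu_N$ independent. Left and right translations commute, so $(\tilde\mu_N)$ is again a Reiter sequence. Its averages $\tilde u_N$ satisfy
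$$|\tilde u_N(g_z)-v'z|\le4M+1\qquad(\|z\|\le N).$$
By Lemma 4.2 and the uniqueness of $w$, a subsequence of $(\tilde u_N)$ converges to $w'y$. Thus $|(w-v)'z|\le4M+1$ for all $z$, so $v=w$. Since $\phi$ is arbitrary, $F_\infty$ has distributional gradient $w$ in the interior of $\mathcal C$. Continuity and $F_\infty(0)=0$ complete the proof. □

PROOF OF PROPOSITION 2.1. Note that $Q(g\mathbf x)=Q(\mathbf x)$ and $Y_j(g\mathbf x)=Y_j(\mathbf x)+y_j(g)$ for $j\le r$. So, when $w$ vanishes beyond $r$, the estimator $w'Y(X)+c(Q(X))$ has constant risk $\mathrm E\,\ell(w'Y+c(Q))$.

Conversely, suppose that $R_{n,f,\ell}(S_w)<\infty$. For $S=S_w$ one has $u_N=w'y$, so by Lemma 4.2 it suffices to consider equivariant estimators $T_0$. Let $\mathbf x_Q$ be the data matrix with zero mean for which $\mathbf x_QH$ consists of $Q$ followed by $k-r$ zero rows. Almost every $\mathbf x$ equals $g\mathbf x_{Q(\mathbf x)}$ for some $g$: if $r<k$, then $Q$ is square, and the remaining rows of $\mathbf xH$ are combinations of its rows.

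Rescaling a coordinate $j>r$ leaves $\mathbf x_Q$ fixed, so equivariance forces $w_j=0$. It then gives $T_0(\mathbf x)=w'Y(\mathbf x)+T_0(\mathbf x_{Q(\mathbf x)})$. □

**Lemma 4.3** *(i) Given $Q$, the matrix $\Lambda$ has a density, which on each bounded set is at least a positive multiple of $\prod_j\Lambda_{jj}^{m-j}$. At the multinormal, the $\Lambda^2_{jj}\sim\chi^2_{n-j}$ are independent of each other and of $Q$.*

*(ii) $Y$ has finite moments of all orders. If $w\in[0,\infty)^r$, $t>0$ and $2tw_j<n-j$ for all $j\le r$, then $\mathrm Ee^{-tw'Y}<\infty$.*

PROOF. (i) By (A1), the first $r$ rows of $ZH$ have a density that is bounded away from zero on bounded sets. In the coordinates $(\Lambda,Q)$, Lebesgue measure is a multiple of $\prod_j\Lambda_{jj}^{m-j}\,d\Lambda\,dQ$ (Muirhead 1982, Theorem 2.1.13). Both claims follow, the second being Bartlett's decomposition.

(ii) By (A1), $f$ is at most a multiple of the Student density with $\nu$ degrees of freedom, so it suffices to treat that density. Then $Z=ND$, with $N$ standard Gaussian and $D=\operatorname{diag}(\tau_i)$ independent of $N$, where $\nu\tau_i^{-2}\sim\chi^2_\nu$. The matrix $W:=ZHH'Z'$ has the law of $\tilde N(H'D^2H)\tilde N'$, with $\tilde N$ a standard Gaussian $k\times m$ matrix independent of $D$. Now
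$$e^{Y_j}=\min\{a'Wa:\ a_j=1,\ a_i=0\text{ for }i>j\}\tag{7}$$
is monotone in $W$. We may therefore arrange that
$$\eta_j\min_i\tau_i^2\le e^{Y_j}\le\eta_j\max_i\tau_i^2,$$
with $\eta_j\sim\chi^2_{n-j}$ independent of each other and of $D$. Both claims follow, since $\log\tau_i$ and $\tau_i^{-1}$ have all moments. □

PROOF OF THEOREM 3.1. By Lemma 4.3, $C$ is finite and positive definite. By Proposition 2.1, $R_{n,f}(S_w)=w'Cw$ if $w$ vanishes beyond $r$, and the risk is infinite otherwise. Under $\mathbf 1'w=1$, the unique minimizer is $w^*$. Theorem 2.1(i) and (iii) give the minimum over all $S$ and its attainment.

A weight vector dominating a minimizer must equal $w^*$, so Theorem 2.1(ii) gives the exponents. At the multinormal, $C=\operatorname{diag}(\psi'((n-j)/2))$, which yields (2). Since $\psi'$ is strictly decreasing, the $k$ entries of $w^*$ are never all equal. □

PROOF OF THEOREM 3.2. Take $n>k$. The Lie algebra $\mathfrak g$ of $G$ consists of the vector fields $\xi:z\mapsto\beta+Bz$ with $B$ lower triangular. For any affine vector field $\xi$, let $D_\xi$ denote differentiation along $\xi$, acting on all columns in the case of a data matrix. The associated score is $s_\xi:=D_\xi q-\operatorname{tr}B$. When $\beta=0$,
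$$s_\xi(Z_1)=K\,U'BU-\operatorname{tr}B,\qquad U:=Z_1/\|Z_1\|.$$
We write $\langle\phi\rangle:=\sum_i\phi(Z_i)$ and $\mathrm E\phi:=\mathrm E\phi(Z_1)$.

*Step 1: the first-order term.* Under (A2), the model is differentiable in quadratic mean. Hence, for $\xi\in\mathfrak g$,
$$\frac d{dt}\mathrm E\,\Psi(e^{t\xi}Z)\Big|_{t=0}=\mathrm E[\Psi(Z)\langle s_\xi\rangle]$$
whenever $\mathrm E\,\Psi(e^{t\xi}Z)^2$ is bounded near $t=0$ (Ibragimov and Has'minskii 1981, Section I.7). Near the identity, derivatives of $q$ of orders one to four along affine fields are dominated by multiples of $\Phi$. Since $Q$ is invariant, we obtain, for all functions $\phi$ used below,
$$\mathrm E[s_\xi\phi]=\mathrm E[D_\xi\phi],\qquad\mathrm E[\langle s_\xi\rangle\mid Q]=0,\qquad\mathrm E[\langle s_\xi\rangle\langle\phi\rangle\mid Q]=\mathrm E[\langle D_\xi\phi\rangle\mid Q].\tag{8}$$

For $v\in\mathbb R^k$, let $a=a(v)\in\mathfrak g$ be defined by $\mathrm E[s_as_\xi]=2\sum_jv_jB_{jj}$ for all $\xi\in\mathfrak g$. The fourth moments of $U$ show that $a(v)$ is linear and diagonal, with
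$$a(\mathbf 1/k)=\frac2{\mathcal J-k^2}\,I_k,\qquad a(v)=\kappa\operatorname{diag}(v)\quad\text{if }v\perp\mathbf 1.$$
Put
$$\zeta_v:=v'(Y-\mathrm E[Y\mid Q])-n^{-1}\langle s_a\rangle.$$
The differentiation formula, applied to $\Psi=v'(Y-\mathrm E[Y\mid Q])$, shows that $\zeta_v$ is orthogonal to every $\langle s_\xi\rangle$. Also $\mathrm E[\zeta_v\mid Q]=0$. Therefore
$$v'C\tilde v=n^{-1}\mathrm E[s_{a(v)}s_{a(\tilde v)}]+\mathrm E[\zeta_v\zeta_{\tilde v}].\tag{9}$$

*Step 2: an approximation of $\zeta_v$.* Choose a basis $(\xi_\alpha)$ of $\mathfrak g$ whose scores $s_\alpha$ are orthonormal. It can be taken to consist of translations, diagonal matrices and multiples of the elementary matrices $E_{il}$, $i>l$. Write $D_\alpha:=D_{\xi_\alpha}$, and put
$$h_\alpha:=D_\alpha s_a-\mathrm ED_\alpha s_a,\qquad M_{\alpha\beta}:=\mathrm E[h_\alpha s_\beta],\qquad h_\alpha^\perp:=h_\alpha-\sum_\beta M_{\alpha\beta}s_\beta.$$
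By (8), $M_{\alpha\beta}-M_{\beta\alpha}=\mathrm E[s_\xi s_a]$, where $\xi$ is a commutator of $\xi_\alpha$ and $\xi_\beta$. Commutators have zero diagonal, so $M$ is symmetric. Let
$$\Pi:=\sum_\alpha\langle s_\alpha\rangle\langle h^\perp_\alpha\rangle+\frac12\sum_{\alpha,\beta}M_{\alpha\beta}\langle s_\alpha\rangle\langle s_\beta\rangle.$$
We claim that
$$\big\|\zeta_v+n^{-2}(\Pi-\mathrm E\Pi)\big\|_2=o(n^{-1}).\tag{10}$$

Put $\Xi:=\zeta_v+n^{-2}\Pi$ and $\epsilon:=n^{-2/5}$. By (8), the functions $s_\alpha$, $h^\perp_\alpha$, $D_\gamma s_\alpha-1_{\{\gamma=\alpha\}}$ and $D_\gamma h_\alpha^\perp$ are centred. Let $B_n$ be the supremum of $|\langle\phi\rangle|$ over these functions $\phi$ and over the samples $e^\xi Z$ with $\|\xi\|\le\epsilon$. By the mean value theorem and (A2),
$$\|B_n\|_4=O(\sqrt n+n\epsilon)=O(n\epsilon).$$
On these samples, $D_\gamma\zeta_v=-\langle h_\gamma\rangle/n$ and $D_\gamma\Pi=n\langle h_\gamma\rangle+O(B_n^2)$. Consequently,
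$$\Big\|\sup_{\|\xi\|\le\epsilon}|\Xi(e^\xi Z)-\Xi(Z)|\Big\|_2=O(\epsilon^3)=o(n^{-1}).\tag{11}$$

To use (11), we need an equivariant pilot estimator; we take one of minimum distance type (Donoho and Liu 1988). Let $\Delta(g,\mathbf x)$ be the largest discrepancy, over half-spaces, between the empirical law of $\mathbf x$ and the law of $gZ_1$. Choose $\hat g(\mathbf x_Q)$ measurably, from a countable dense set, so as to minimize $\Delta(\cdot,\mathbf x_Q)$ up to $1/n$. Set $\hat g(h\mathbf x_Q):=h\hat g(\mathbf x_Q)$, which is unambiguous because $r=k$.

The laws of $Z_1$ and $gZ_1$ at $g=\hat g(Z)$ differ on half-spaces by at most $2\Delta(\mathrm{id},Z)+1/n$. A small discrepancy $\eta$ on the half-spaces $\{z:e'z\le\pm1\}$, $\|e\|=1$, forces $b=O(\eta)$ and $LL'=I_k+O(\eta)$, because the marginal density is locally bounded away from zero. By the Vapnik–Chervonenkis inequality, $\hat g(Z)=e^\xi$ with $\|\xi\|\le\epsilon$, outside an event whose probability is smaller than any power of $1/n$.

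Let $Z$ and $\tilde Z$ be conditionally i.i.d. given $Q$. Then $\hat g(Z)^{-1}Z=\hat g(\tilde Z)^{-1}\tilde Z$, so (11) controls $\Xi(Z)-\Xi(\tilde Z)$ outside the exceptional events. On those events, we use the Cauchy–Schwarz inequality and the bound $\|\Xi\|_4=O(n)$. This bound holds because, by (7), $Y_j$ lies between its value for the first $k+1$ observations and $\log\sum_i\|Z_i\|^2$. Hence
$$\|\Xi-\mathrm E[\Xi\mid Q]\|_2=2^{-1/2}\|\Xi(Z)-\Xi(\tilde Z)\|_2=o(n^{-1}).$$
Finally, $\mathrm E[\zeta_v\mid Q]=0$, and (8) gives $\|\mathrm E[\Pi\mid Q]-\mathrm E\Pi\|_2=O(\sqrt n)$. This proves (10). In particular, $\|\zeta_v\|_2=O(n^{-1})$.

*Step 3: the cross term.* Let $v\perp\mathbf 1$, and mark with a superscript $0$ the quantities attached to $\mathbf 1/k$. The first term in (9) vanishes for this pair. By (10), the central limit theorem and the boundedness of all moments of the normalized sums,
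$$n^2\,v'C\mathbf 1/k\to\sum_\alpha\mathrm E[h_\alpha^\perp h_\alpha^{0\perp}]+\tfrac12\operatorname{tr}(MM^0)=\sum_\alpha\mathrm E[h_\alpha h^0_\alpha]-\tfrac12\operatorname{tr}(MM^0).\tag{12}$$

Split the linear part of each $\xi_\alpha$ into its symmetric and skew parts, keeping translations with the former. Skew parts affect neither $s_\alpha$ nor $h_\alpha^0$, since $q$ and $s_{a^0}$ are radial.

The symmetrized fields form an orthonormal basis of the rotation-invariant space of affine fields with symmetric linear part. Their contribution to (12) does not depend on the choice of that basis. Viewed as a linear function of a symmetric matrix $a$, it is therefore invariant under $a\mapsto OaO'$. It is thus a multiple of $\operatorname{tr}a$, which is zero here.

For $\omega:=(E_{il}-E_{li})/2$, direct differentiation gives $D_\omega s_a=(a_{ii}-a_{ll})s_{E_{il}}$. So, if $\xi_\alpha$ is a multiple of $E_{il}$, its skew part adds $(a_{ii}-a_{ll})s_\alpha$ to $h_\alpha$. This adds $\frac12(a_{ii}-a_{ll})M^0_{\alpha\alpha}$ to (12).

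Write $\dot K:=D_{I_k}K$. Then $s_{E_{il}}=KU_iU_l$ and $D_{E_{il}}K=\dot KU_iU_l$. By (8),
$$2\mathrm E[K\dot K]=\mathrm E[K^2(K-k)]=\mathrm E[(K-k)^2(K+k)].$$
Hence
$$M^0_{\alpha\alpha}=\frac2{\mathcal J-k^2}\cdot\frac{\mathrm E[K\dot K]}{\mathcal J}=\Theta.$$
The limit in (12) is therefore
$$\frac{\kappa\Theta}2\sum_{i>l}(v_i-v_l)=\frac{\kappa\Theta}2\sum_jv_j(2j-k-1).$$

*Step 4: conclusion.* By (9), $nR_{n,f}(S_{\det})\to4/(\mathcal J-k^2)$. For $w=\mathbf 1/k+v$ with $v\perp\mathbf 1$, we have, uniformly in $v$,
$$R_{n,f}(S_w)-R_{n,f}(S_{\det})=\frac{2\kappa+o(1)}n\|v\|^2+\frac{\kappa\Theta}{n^2}\sum_jv_j(2j-k-1)+o(n^{-2})\|v\|.$$
Minimizing this quadratic, with $\sum_j(2j-k-1)^2=k(k^2-1)/3$, gives both expansions. If $f$ is nonincreasing, then $K$ is nonnegative and not constant, so $\Theta>0$. □

PROOF OF COROLLARY 3.1. Let $w$ dominate $S$. By Proposition 2.1, $w$ vanishes beyond $p$, so $\|w\|^2\ge1/p$. By (9),
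$$nR_{n,f}(S)\ge nw'Cw\ge\frac4{\mathcal J-k^2}+2\kappa\Big(\|w\|^2-\frac1k\Big).\qquad\square$$

PROOF OF THEOREM 3.3. Suppose that $R_{n,f,\ell_t}(S_w)<\infty$. By Proposition 2.1, $w$ vanishes beyond $r$ and $\mathrm E[e^{-tw'Y}\mid Q]<\infty$ almost surely. By Lemma 4.3(i), this requires $\int_0^1x^{m-j-2tw_j}dx<\infty$, that is,
$$2tw_j<n-j\qquad(j\le r).\tag{13}$$
Summing over $j$ gives $t<\gamma^*$, so $\gamma_{n,f}(S_w)\le\gamma^*$. If equality holds, then $2\gamma^*w_j\le n-j$ for all $j\le r$. Both sides have the same sum, so $w=w^\circ$.

Conversely, for nonnegative weights vanishing beyond $r$, condition (13) implies finite risk by Lemma 4.3(ii). This yields $\gamma_{n,f}(S_{w^\circ})=\gamma^*$ and the stated value of $\gamma_{n,f}(S_{\det})$.

If $w$ dominates $S$, then $\gamma_{n,f}(S)\le\gamma_{n,f}(S_w)$. Hence $\gamma^*$ is the maximum over all $S$, and $w^\circ$ is the only weight vector that can dominate a maximizer. The remaining claims follow from Theorem 2.1(ii) and (iii). □

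## References

[1] Bondar, J.V. and P. Milnes (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups, *Z. Wahrsch. Verw. Gebiete* **57**, 103–128.

[2] Cai, T.T., T. Liang and H.H. Zhou (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions, *J. Multivariate Anal.* **137**, 161–172.

[3] Donoho, D.L. and R.C. Liu (1988). The "automatic" robustness of minimum distance functionals, *Ann. Statist.* **16**, 552–586.

[4] Fortunati, S., J.-P. Delmas and E. Ollila (2025). Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency, arXiv:2506.23213.

[5] Frahm, G. (2009). Asymptotic distributions of robust shape matrices and scales, *J. Multivariate Anal.* **100**, 1329–1337.

[6] Hallin, M. and D. Paindaveine (2006). Parametric and semiparametric inference for shape: the role of the scale functional, *Statist. Decisions* **24**, 327–350.

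[7] Ibragimov, I.A. and R.Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory* (Springer, New York).

[8] James, W. and C. Stein (1961). Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361–379.

[9] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes, *Ann. Math. Statist.* **28**, 573–601.

[10] Komlós, J. (1967). A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* **18**, 217–229.

[11] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory* (Wiley, New York).

[12] Paindaveine, D. (2008). A canonical definition of shape, *Statist. Probab. Lett.* **78**, 2240–2247. Also IAP Technical Report 0676.

[13] Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, *Tsukuba J. Math.* **8**, 367–376.

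[14] Takemura, A. and Y. Sheena (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix, *J. Multivariate Anal.* **94**, 271–299.

[15] Tamano, S. (2026). Exact ratio pivots for polynomial functions of a Gaussian covariance matrix, arXiv:2608.20223.

[16] Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions, *J. Amer. Statist. Assoc.* **81**, 446–451.
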